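\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Jac}{\mathbf J}
\newcommand{\diag}{\operatorname{diag}}

\title{Log Demand and Small-Share Pass-Through:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether products with small shares can be studied in isolation depends on the demand system. \citet{koh} makes this precise for multiproduct Bertrand competition with constant marginal costs and a fixed product set. Along specified sequences of interior equilibria with vanishing shares, pass-through becomes diagonal under logit, CES, and logit with a lognormal price coefficient. Under nested logit it is governed by averages within firm--nest groups. This paper gives a shorter proof of his classification, including its demand-side limits for gamma mixing, linear demand, and LA/AIDS. When demand slopes are symmetric, markups and pass-through are rational functions of the first two derivatives of log demand, so each equilibrium limit follows by substitution. Chebyshev's inequality replaces Laplace's method in the lognormal case, and one verification gives both invertibility and the group formula in the nested case. The argument also bounds the rate at which these equilibrium limits are approached.
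\end{abstract}

\section{Introduction}

A cost increase on one product can move every price in a market. When all shares are small, it is tempting to ignore the cross effects and treat each product as a separate monopoly. That shortcut is valid only if the consumers who still buy have stopped substituting among the inside goods.

\citet{koh} determines when this happens in standard demand systems, holding the product set fixed and marginal costs constant in output. Along sequences of interior equilibria in which all prices grow in proportion, pass-through tends to the identity under logit and under a lognormal price coefficient. It tends to a larger multiple of the identity under CES. Interactions can survive under a gamma price coefficient, and at the boundary of linear or LA/AIDS demand. Under nested logit with vanishing nest shares, they survive within nests and have a closed form with known signs. Koh labels no single statement a theorem. I take this classification as his main result and collect it in Theorem~\ref{thm:main} and Corollary~\ref{cor:signs}.\footnote{In the version dated September 13, 2026, it consists of Table~1, Propositions~5--8 with their multiproduct extensions in Appendix~B, Lemma~5, and Corollary~1. His results on directional curvature and normalized demand profiles, and his applications, are separate and are not treated here.}

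This paper gives a short, self-contained proof. The original argument divides each first-order condition by the own-price slope. That introduces diversion ratios, whose derivatives must then be controlled model by model. I instead use the symmetry of demand slopes and divide by quantity. The condition for a product then involves only that product's log demand. Demand levels drop out, even when products vanish at different rates, and a single continuity lemma covers every ownership structure. What remains for each model is to find two derivatives of log demand.

The two difficult cases become elementary. With a lognormal price coefficient, the density of price sensitivity among buyers is at most a constant times a concentrated gamma density. No asymptotic expansion of an integral is needed. Under nested logit, checking the group formula shows that the limiting linear system is solvable for every cost shock, which already proves that it is invertible.

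The proof also gives slightly more than the original. Along equilibria on a price ray of scale $\lambda$, lognormal pass-through is $I+O(1/\log\lambda)$, and the growth of markups is derived instead of assumed. For fixed price and nesting parameters, the nested-logit formula has an error of the order of the total inside share, uniformly in the shares within nests.

Koh's Jacobian decomposition and his Neumann error bound follow directly from the product rule and the geometric series. Section~\ref{sec:setup} and Appendix~\ref{app:series} derive them for completeness. I claim no simplification of those two results.

\subsection{Related Literature}

The link between curvature and pass-through is developed by \citet{bp} and \citet{wf}. \citet{moorthy} gives the matrix comparative statics for competing multiproduct retailers and finds related spillover signs in a nested-logit example. The limits and the group formula proved here are due to \citet{koh}, and I know of no other proof of the classification.

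The ingredients have antecedents. Using symmetry to rewrite first-order conditions as proportional changes in each demand is the classical step behind the Ramsey tax rule \citep{ramsey,mirrlees}. Solving for markups as a function of prices follows \citet{blp}, and \citet{ms} use such rewritings to compute equilibria. Koh's nested-logit proof already expresses pass-through through the derivative of that markup function. Common markups within a logit firm appear in \citet{ns}, and \citet{garrido} uses common markups within firm--nest groups under arbitrary ownership.

For mixed logit, \citet{gold} split the own semi-elasticity into a buyer-weighted mean of the price coefficient and a remainder involving choice probabilities. Koh also uses buyer weights. I use the same split for first and second derivatives and bound the remainder along a ray. The factorization of an exponentially tilted lognormal density into a gamma density and a bounded weight is due to \citet[Section~4.1]{ajr}, who use it for simulation and observe that the gamma factor concentrates. It is rederived below. My treatment of gamma mixing uses Koh's change of variables.

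Section~\ref{sec:setup} defines the objects, Section~\ref{sec:char} states the continuity lemma, and Section~\ref{sec:limits} states the limits. Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}.

\section{Setup}\label{sec:setup}

\subsection{Model and Pass-Through Matrix}

A fixed finite set of products is partitioned among firms. Let $\Omega_{jl}=1$ if $j$ and $l$ have the same owner, and $\Omega_{jl}=0$ otherwise. Marginal costs $c_j$ are constant, and $m_j=p_j-c_j$ is the markup. Demand is twice continuously differentiable, with $q_j>0$ and $q_{j,j}<0$, where subscripts after a comma denote price derivatives. An interior Bertrand equilibrium satisfies
\begin{equation}\label{eq:foc}
F_j:=q_j+\sum_l\Omega_{jl}m_lq_{l,j}=0\qquad\text{for every }j.
\end{equation}
No other property of equilibrium is used. Costs may vary along a sequence of equilibria.

Let $D_{jl}=-q_{l,j}/q_{j,j}$ be diversion from $j$ to $l$, and put $\Lambda_{jl}=-\Omega_{jl}D_{jl}$. Koh's normalized pricing conditions are
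\[
\phi_j:=-\frac{F_j}{q_{j,j}}=-\frac{q_j}{q_{j,j}}-m_j+\sum_{l\ne j}\Omega_{jl}m_lD_{jl}=0.
\]
Their derivative in costs is $\Lambda$. By the product rule, their derivative in prices is $\Jac=G+C$, where
\begin{equation}\label{eq:decomp}
G_{jk}=-I_{jk}-\partial_k\frac{q_j}{q_{j,j}},
\qquad
C_{jk}=\sum_{l\ne j}\Omega_{jl}\bigl(I_{kl}D_{jl}+m_l\,\partial_kD_{jl}\bigr),
\end{equation}
and $I_{jk}$ denotes an entry of the identity matrix. This is Koh's decomposition into a demand-side matrix $G$, which he writes as $-2I+\mathbf K$, and an ownership matrix $C$. When $\Jac$ is nonsingular, the implicit function theorem gives the \emph{pass-through matrix}
\[
\Psi=\frac{\partial p}{\partial c^\top}=-\Jac^{-1}\Lambda.
\]

\subsection{Demand Systems}

Throughout, $M>0$ is market size or expenditure, and $\delta_j$ is a mean utility. In the first two systems, the outside share $s_0$ is determined by $s_0+\sum_js_j=1$.

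\paragraph{Logit and nested logit.}
Products are partitioned into nests. For $\alpha>0$, $0\le\sigma<1$, and $j$ in nest $g$, let
\[
u_j=e^{(\delta_j-\alpha p_j)/(1-\sigma)},\quad
V_g=\sum_{k\in g}u_k,\quad
z_j=\frac{u_j}{V_g},\quad
s_j=s_0u_jV_g^{-\sigma},\quad
q_j=Ms_j.
\]
Thus $z_j$ is the share of $j$ within its nest. Logit is the case $\sigma=0$.

\paragraph{CES.}
For $\theta>1$, expenditure shares are $s_j=s_0e^{\delta_j}p_j^{1-\theta}$, and $q_j=Ms_j/p_j$.

\paragraph{Mixed logit.}
Let $\pi_0(y)=(1+\sum_ke^{\delta_k-y_k})^{-1}$ and $\pi_j(y)=e^{\delta_j-y_j}\pi_0(y)$. Demand is $q_j=M\,\E[\pi_j(\alpha p)]$, where only the scalar $\alpha>0$ is random. Under \emph{lognormal mixing}, $\log\alpha$ is normal with mean $\mu$ and variance $v>0$. Under \emph{gamma mixing}, $\alpha$ has shape $r>0$ and rate $\beta>0$.

\paragraph{Linear demand and LA/AIDS.}
Linear demand is $q_j=\gamma_j-\sum_k\beta_{jk}p_k$, with $\beta_{jj}>0$. LA/AIDS with fixed Stone weights $\omega_k$ is $q_j=Mw_j/p_j$, where $w_j$ is a constant plus $\sum_kA_{jk}\log p_k$ and $A_{jj}<0$. In the usual parameters, $A_{jk}=\gamma_{jk}-\beta_j\omega_k$.

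\medskip
Direct differentiation gives
\begin{equation}\label{eq:outside}
\partial_k\log s_0=\alpha s_k\quad\text{(nested logit)},
\qquad
\partial_k\log s_0=(\theta-1)s_k/p_k\quad\text{(CES)}.
\end{equation}
In both systems $q$ is therefore a constant multiple of a gradient, so slopes are \emph{symmetric}: $q_{j,k}=q_{k,j}$ at all prices. Mixed logit inherits symmetry from logit by averaging. Symmetry will not be needed for linear demand or LA/AIDS.

\section{Characterization of Pass-Through}\label{sec:char}

\subsection{Pricing in Terms of Log Demand}

Call the pair of arrays
\[
\eta_{jk}=\partial_k\log q_j,\qquad \xi_{jkl}=\partial_k\partial_l\log q_j
\]
the \emph{jet} of demand at a price vector. For any pair of arrays $(\eta,\xi)$, define
\begin{equation}\label{eq:NRL}
N_{jl}=-\Omega_{jl}\eta_{jl},\qquad
m=N^{-1}\one,\qquad
R_{jk}=\sum_l\Omega_{jl}m_l\xi_{jkl},\qquad
L=N^{-1}R.
\end{equation}
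The jet is \emph{regular} if every $\eta_{jj}$ is nonzero and both $N$ and $I-L$ are invertible.

\begin{lemma}[Limits by substitution]\label{lem:sub}
Suppose demand slopes are symmetric.
\begin{enumerate}[(a)]
\item At every price vector,
\begin{equation}\label{eq:GD}
G_{jk}=-I_{jk}+\frac{\xi_{jjk}}{\eta_{jj}^2},\qquad D_{jl}=-\frac{\eta_{jl}}{\eta_{jj}}.
\end{equation}
At an equilibrium with a regular jet, markups are given by \eqref{eq:NRL}, $\Jac$ is nonsingular, and
\begin{equation}\label{eq:Psi}
\Psi=(I-L)^{-1},\qquad
m_l\,\partial_kD_{jl}=m_l\,\frac{\eta_{jl}\xi_{jjk}-\eta_{jj}\xi_{jkl}}{\eta_{jj}^2}.
\end{equation}
\item Along a sequence of prices, suppose there are numbers $\tau>0$ and $\varepsilon\to0$ with
\[
(\tau\eta,\tau^2\xi)=(\eta^*,\xi^*)+O(\varepsilon),
\]
where the \emph{reference jets} $(\eta^*,\xi^*)$ stay in a compact set on which every $\eta^*_{jj}\ne0$. Both $\tau$ and the reference jet may vary along the sequence. Then $G$ and $D$ are within $O(\varepsilon)$ of their values at the reference jet. If, in addition, the compact set consists of regular jets and the prices are equilibria, then $\Jac$ is eventually nonsingular, and $m/\tau$, $\Psi$, and $m_l\partial_kD_{jl}$ are within $O(\varepsilon)$ of their reference values.
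\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

The number $\tau$ is a choice of monetary unit. The lemma allows us to choose a convenient unit, discard the small terms in the derivatives of log demand, and solve the pricing problem that remains.

\subsection{The Independent-Demand Benchmark}

\begin{example}[Diagonal jets]\label{ex:diag}
Let $\eta_{jk}=-b_jI_{jk}$ and $\xi_{jkl}=ab_j^2I_{jk}I_{jl}$, with $b_j>0$ and $a<1$. For every ownership structure, \eqref{eq:NRL} gives $N=\diag(b_j)$, $m_j=1/b_j$, and $L=aI$. The jet is regular, with $G=-(1-a)I$ and $\Psi=(1-a)^{-1}I$. For $l\ne j$, both $D_{jl}$ and $m_l\partial_kD_{jl}$ are zero.
\end{example}

\section{Small-Share Limits of Pass-Through}\label{sec:limits}

\subsection{The Classification}

A \emph{ray} is a sequence $p=\lambda\bar p$ with $\lambda\to\infty$, where $\bar p$ is fixed and strictly positive. For nested logit, fix a nest and call firm $f$'s products in that nest \emph{group} $f$. For a vector $h$ of cost changes, define
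\begin{equation}\label{eq:groups}
S_f=\sum_{k\in f}z_k,\quad
\chi_f=\left[1+\frac{\sigma S_f}{(1-\sigma S_f)^2}\right]^{-1},\quad
\bar h_f=\frac{\sum_{k\in f}z_kh_k}{S_f},\quad
\hat h=\frac{\sum_fS_f\chi_f\bar h_f}{\sum_fS_f\chi_f}.
\end{equation}
To cover limits, the shares $z_k$ may be any nonnegative numbers summing to one in each nest. When $S_f=0$, set the group average to zero; in that case $\chi_f=1$.

\begin{theorem}[Small-share limits]\label{thm:main}
Fix the products, their ownership, and the demand parameters. Under logit, nested logit, and CES, mean utilities may vary. The claims about $G$ and $D$ hold along every price sequence of the stated kind. The claims involving markups, $C$, or $\Psi$ hold when those prices are interior equilibria. Each claim about $\Psi$ includes eventual nonsingularity of $\Jac$.
\begin{enumerate}[(i)]
\item \textbf{Diagonal limits.} Consider any of the following:
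\begin{itemize}
\item logit with $\varepsilon=1-s_0\to0$, and $a=0$;
\item CES with $\varepsilon=1-s_0\to0$ and bounded relative prices, and $a=1/\theta$;
\item lognormal mixing along a ray, with $\varepsilon=1/\log\lambda$ and $a=0$.
\end{itemize}
Then
\[
G=-(1-a)I+O(\varepsilon),\qquad \Psi=(1-a)^{-1}I+O(\varepsilon).
\]
For $l\ne j$, both $D_{jl}$ and $m_l\partial_kD_{jl}$ are $O(\varepsilon)$. Hence $\Lambda=I+O(\varepsilon)$ and $C=O(\varepsilon)$.

\item \textbf{Gamma mixing.} Let $H_j(y)=\int_0^\infty t^{r-1}\pi_j(ty)\,dt$. Along a ray,
\[
G_{jk}=-I_{jk}+\frac{\partial_j\partial_k\log H_j(\bar p)}{[\partial_j\log H_j(\bar p)]^2}+O(1/\lambda).
\]
If the jet of the demand system $(H_j)$ at $\bar p$ is regular, then $\Psi$ is within $O(1/\lambda)$ of its value at that jet.

\item \textbf{Boundary limits.} Fix $j$. Under linear demand, $G_{jk}=-I_{jk}-\beta_{jk}/\beta_{jj}$ wherever $q_j>0$. Under LA/AIDS, if $w_j\downarrow0$ and $p_j/p_k\to\bar c_{jk}\in(0,\infty)$, then $G_{jk}\to-I_{jk}-\bar c_{jk}A_{jk}/A_{jj}$.

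\item \textbf{Nested logit.} Let $\varepsilon=1-s_0\to0$. Uniformly in $z$, the matrices $G$, $D$, and $\Psi$ are within $O(\varepsilon)$ of matrices $G^*$, $D^*$, and $\Psi^*=(I-L^*)^{-1}$ that are block diagonal by nest. For $j$ in group $f$ and $k$ in the same nest,
\begin{gather*}
G^*_{jk}=-I_{jk}-\frac{\sigma z_j(I_{jk}-z_k)}{(1-\sigma z_j)^2},\qquad
D^*_{jk}=\frac{\sigma z_k-I_{jk}}{1-\sigma z_j},\\
L^*_{jk}=\frac{\sigma z_k(S_f-\Omega_{jk})}{(1-\sigma S_f)^2},\qquad
m_j=\frac{1-\sigma}{\alpha(1-\sigma S_f)}+O(\varepsilon).
\end{gather*}
The matrix $I-L^*$ is invertible for every $z$, including those with zero entries, and
\begin{equation}\label{eq:formula}
(\Psi^*h)_j=h_j+(1-\chi_f)(\hat h-\bar h_f).
\end{equation}
If $z\to\bar z$, the limits are obtained by evaluating these expressions at $\bar z$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

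Part (i) includes logit and CES rays with fixed mean utilities, along which $s_0\to1$ and relative prices are constant. In part (ii), the limit can depend on the ray, cross effects can survive, and the own-curvature correction $G_{jj}+1$ can have either sign. Koh obtains a negative correction by numerical quadrature; Appendix~\ref{app:example} gives an analytic example. As in his paper, part (iii) concerns one row of $G$ and makes no claim about equilibrium.

Formula \eqref{eq:formula} says that all products in a group change their markups by the same amount. The markup rises when the group's costs increase by less than the weighted nest average. The signs of the spillovers can be read from this comparison.

\begin{corollary}[Spillovers within a nest]\label{cor:signs}
In Theorem~\ref{thm:main}(iv), each block of $\Psi^*$ has row sums equal to one. Its cross-firm entries are nonnegative, its within-firm off-diagonal entries are nonpositive, and $0<\chi_f\le\Psi^*_{jj}\le1$ for $j$ in group $f$. If one firm owns the nest, the block is the identity.
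\end{corollary}
\begin{proof}
See Appendix~\ref{app:corollary}.
\end{proof}

\subsection{Comparison with the Original Proof}

Table~\ref{tab:compare} lists the steps that the present argument removes. The gamma and boundary cases are short calculations in both papers.

\begin{table}[htbp]
\centering\small
\caption{Steps in the Two Proofs}\label{tab:compare}
\begin{tabular}{@{}p{.15\textwidth}p{.44\textwidth}p{.33\textwidth}@{}}
\toprule
Step & \citet{koh}, Appendix B & This paper\\
\midrule
Ownership & Separate estimates of diversion and its derivatives for logit, CES, and lognormal mixing, assuming markups are $O(\lambda)$; a further limit argument for nested logit & Lemma~\ref{lem:sub}\\[0.4em]
Lognormal mixing & Laplace expansions of $\E[\alpha^ie^{-x\alpha}]$, uniform tail bounds, and ratio asymptotics in $i$ and in $x$ & One change of variables, Chebyshev's inequality, and boundedness of $x^ie^{-x}$\\[0.4em]
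Nested logit & Two diagonal-dominance arguments, solution of the group system, and an entrywise formula for the signs & Substitution in \eqref{eq:NRL} and one check of \eqref{eq:formula}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

With symmetric slopes and a fixed product set, two derivatives of log demand determine markups and pass-through at any equilibrium with a regular jet. Koh's equilibrium limits follow by evaluating one formula at simpler derivatives. Along his logit, CES, and lognormal sequences, those derivatives describe independent demands. Under nested logit, they retain the dependence on other prices in the same nest. The error constants depend on the number of products and on the demand parameters, so the argument does not cover a growing product set or a nesting parameter that approaches one.

\paragraph{Disclosure of AI Use}
An AI system wrote this paper. No step relies on numerical computation.

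\begin{thebibliography}{99}

\bibitem[Asmussen et~al.(2014)]{ajr}
Asmussen, S., J.~L. Jensen, and L. Rojas-Nandayapa (2014). Exponential family techniques for the lognormal left tail. arXiv:1403.4689.

\bibitem[Berry et~al.(1995)]{blp}
Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63, 841--890.

\bibitem[Bulow and Pfleiderer(1983)]{bp}
Bulow, J.~I. and P. Pfleiderer (1983). A note on the effect of cost changes on prices. \emph{Journal of Political Economy} 91, 182--185.

\bibitem[Garrido(2024)]{garrido}
Garrido, F. (2024). An aggregative approach to pricing equilibrium among multi-product firms with nested demand. \emph{RAND Journal of Economics} 55, 359--374.

\bibitem[Goldszmidt et~al.(2026)]{gold}
Goldszmidt, A., L. Henry de Frahan, J.~A. List, M. Mogstad, I. Muir, and A. Torgovitsky (2026). Price elasticities in mixed logit demand models. arXiv:2612.38142.

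\bibitem[Koh(2026)]{koh}
Koh, P.~S. (2026). Demand curvature and pass-through in multiproduct oligopoly. arXiv:2604.21423, version dated September 13, 2026.

\bibitem[Mirrlees(1976)]{mirrlees}
Mirrlees, J.~A. (1976). Optimal tax theory: A synthesis. \emph{Journal of Public Economics} 6, 327--358.

\bibitem[Moorthy(2005)]{moorthy}
Moorthy, S. (2005). A general theory of pass-through in channels with category management and retail competition. \emph{Marketing Science} 24, 110--122.

\bibitem[Morrow and Skerlos(2010)]{ms}
Morrow, W.~R. and S.~J. Skerlos (2010). Fixed-point approaches to computing Bertrand--Nash equilibrium prices under mixed logit demand: A technical framework for analysis and efficient computational methods. arXiv:1012.5836.

\bibitem[Nocke and Schutz(2018)]{ns}
Nocke, V. and N. Schutz (2018). Multiproduct-firm oligopoly: An aggregative games approach. \emph{Econometrica} 86, 523--557.

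\bibitem[Ramsey(1927)]{ramsey}
Ramsey, F.~P. (1927). A contribution to the theory of taxation. \emph{Economic Journal} 37, 47--61.

\bibitem[Weyl and Fabinger(2013)]{wf}
Weyl, E.~G. and M. Fabinger (2013). Pass-through as an economic tool: Principles of incidence under imperfect competition. \emph{Journal of Political Economy} 121, 528--583.

\end{thebibliography}

\part*{Appendix}
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sub}}\label{app:lemma}

\paragraph{Part (a).}
Equation \eqref{eq:GD} follows from $q_j/q_{j,j}=1/\eta_{jj}$ and from symmetry, which gives $q_{l,j}=q_j\eta_{jl}$. Differentiating $D_{jl}$ gives the second formula in \eqref{eq:Psi}. Symmetry also turns \eqref{eq:foc} into
\[
F_j/q_j=1-[N(p-c)]_j=0,
\]
so equilibrium markups equal $N^{-1}\one$. With $W=\diag(N_{jj})$, we have $\phi=W^{-1}[\one-N(p-c)]$ at all prices. The bracket vanishes at equilibrium, so differentiating in prices and in costs gives
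\begin{equation}\label{eq:JW}
\Jac=-W^{-1}(N-R),\qquad \Lambda=W^{-1}N.
\end{equation}
Since $N-R=N(I-L)$, the matrix $\Jac$ is nonsingular and $\Psi=(I-L)^{-1}$.

\paragraph{Part (b).}
Replacing $(\eta,\xi)$ by $(\tau\eta,\tau^2\xi)$ multiplies $N$ and $R$ by $\tau$ and divides $m$ by $\tau$. It leaves regularity and the expressions in \eqref{eq:GD}--\eqref{eq:Psi} unchanged. These expressions and $m$ are rational functions of the jet. They are smooth on the open set of regular jets, and \eqref{eq:GD} is smooth wherever every $\eta_{jj}\ne0$. Their derivatives are thus bounded on a neighborhood of the relevant compact set, and the mean value theorem gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

For part (i), Lemma~\ref{lem:sub} reduces the task to finding $\tau$ such that $(\tau\eta,\tau^2\xi)$ is within $O(\varepsilon)$ of a jet in Example~\ref{ex:diag}, with each $b_j$ bounded away from zero and infinity.

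\paragraph{Part (i): logit and CES.}
By \eqref{eq:outside}, logit has
\begin{equation}\label{eq:logit}
\eta_{jk}=-\alpha I_{jk}+\alpha s_k,\qquad \xi_{jkl}=\alpha s_k\eta_{kl},
\end{equation}
and CES has
\[
\eta_{jk}=-\frac{\theta I_{jk}}{p_j}+\frac{(\theta-1)s_k}{p_k},\qquad
\xi_{jkl}=\frac{\theta I_{jk}I_{jl}}{p_j^2}+\frac{(\theta-1)s_k}{p_k}\,\eta_{kl}.
\]
For logit take $\tau=1$, $b_j=\alpha$, and $a=0$. For CES take $\tau=p_1$, $b_j=\theta p_1/p_j$, and $a=1/\theta$. In both cases the rescaled terms containing $s_k$ are $O(\varepsilon)$, and the remaining terms form the diagonal jet.

\paragraph{Part (i): lognormal mixing.}
Define $r>0$ by $\lambda=re^{vr-\mu}$. The right side increases from zero to infinity, so $r$ is well defined and $r\sim(\log\lambda)/v$. Put $\tau=\lambda/r$ and $t=\tau\alpha$. Then $\alpha p=rt\bar p$, and $\log t$ is normal with mean $vr$ and variance $v$. Expanding the square shows that $t$ has density proportional to $t^{r-1}e^{-(\log t)^2/(2v)}$.

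Let $\E_j$ denote expectation among buyers of $j$, that is, with weights proportional to $\pi_j(rt\bar p)$. Their density is proportional to $\gamma(t)\psi(t)$, where
\[
\gamma(t)\propto t^{r-1}e^{-r\bar p_jt},\qquad
\psi(t)=e^{-(\log t)^2/(2v)}\,\pi_0(rt\bar p)\le1.
\]
Here $\gamma$ is the gamma density with mean $1/\bar p_j$ and variance $1/(r\bar p_j^2)$. For $r\ge8$, Chebyshev's inequality gives it mass at least $1/2$ on $[1/(2\bar p_j),\,3/(2\bar p_j)]$. Since $\pi_0\ge(1+\sum_ke^{\delta_k})^{-1}$, we have $\psi\ge\psi_0$ on that interval, for a constant $\psi_0>0$ independent of $r$. The buyer density $\gamma\psi/\int\gamma\psi$ is therefore at most $2\gamma/\psi_0$, and
\begin{equation}\label{eq:conc}
\E_j\bigl[(t-1/\bar p_j)^2\bigr]=O(1/r).
\end{equation}

Differentiating demand under the integral, which is allowed because $\E[\alpha^2]<\infty$, gives
\[
\frac{\tau q_{j,k}}{q_j}=-\E_j\bigl[t(I_{jk}-\pi_k)\bigr],\qquad
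\frac{\tau^2q_{j,kl}}{q_j}=\E_j\bigl[t^2\{(I_{jk}-\pi_k)(I_{jl}-\pi_l)-\pi_k(I_{kl}-\pi_l)\}\bigr].
\]
Because $\pi_k\le e^{\delta_k-rt\bar p_k}$, both $t\pi_k$ and $t^2\pi_k$ are $O(1/r)$ uniformly in $t>0$. By \eqref{eq:conc}, $\E_j[t]\to1/\bar p_j$ and $\operatorname{Var}_j(t)=O(1/r)$. Using $\xi_{jkl}=q_{j,kl}/q_j-\eta_{jk}\eta_{jl}$, we obtain
\[
\tau\eta_{jk}=-I_{jk}\E_j[t]+O(1/r),\qquad
\tau^2\xi_{jkl}=I_{jk}I_{jl}\operatorname{Var}_j(t)+O(1/r)=O(1/r).
\]
Take $b_j=\E_j[t]$ and $a=0$.

\paragraph{Part (ii).}
The substitution $t=\lambda\alpha$ shows that, up to a factor independent of $y$,
\[
q_j(\lambda y)\propto\int_0^\infty t^{r-1}e^{-\beta t/\lambda}\pi_j(ty)\,dt.
\]
Near $y=\bar p$, the function $\pi_j(ty)$ and its first two $y$-derivatives are bounded by a constant times $(1+t^2)e^{-t\bar p_j/2}$. Since $0\le1-e^{-\beta t/\lambda}\le\beta t/\lambda$, the integral and its first two derivatives are within $O(1/\lambda)$ of those of $H_j$. Also $H_j>0$ and $\partial_jH_j<0$. Apply Lemma~\ref{lem:sub} with $\tau=\lambda$, taking the jet of $(H_j)$ at $\bar p$ as reference.

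\paragraph{Part (iii).}
Use the definition of $G$ in \eqref{eq:decomp}. For linear demand, $-q_j/q_{j,j}=q_j/\beta_{jj}$, whose derivative in $p_k$ is $-\beta_{jk}/\beta_{jj}$. For LA/AIDS, $-q_j/q_{j,j}=p_jw_j/(w_j-A_{jj})$, whose derivative in $p_k$ is
\[
\frac{I_{jk}w_j}{w_j-A_{jj}}-\frac{p_j}{p_k}\,\frac{A_{jk}A_{jj}}{(w_j-A_{jj})^2}
\longrightarrow-\bar c_{jk}\frac{A_{jk}}{A_{jj}}.
\]

\paragraph{Part (iv).}
Take $\tau=(1-\sigma)/\alpha$. Up to a term independent of prices,
\[
\log q_j=-p_j/\tau-\sigma\log V_g+\log s_0.
\]
Within nest $g$, we have $\tau\partial_k\log V_g=-z_k$ and $\tau\partial_lz_k=-z_k(I_{kl}-z_l)$. Together with \eqref{eq:outside}, this shows that $\eta$ is bounded. The derivatives $\alpha s_k$ and $\alpha s_k\eta_{kl}$ of $\log s_0$ are therefore $O(\varepsilon)$. Discarding them leaves the reference jet
\[
\eta^*_{jk}=-I_{jk}+\sigma z_k,\qquad \xi^*_{jkl}=-\sigma z_k(I_{kl}-z_l)
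\]
for $j,k,l$ in one nest, with all other entries zero. As $z$ ranges over all nonnegative conditional shares, these jets form a compact set, and $\eta^*_{jj}\le\sigma-1<0$. It remains to evaluate them and check regularity, one nest at a time.

Substitution in \eqref{eq:GD} gives $G^*$ and $D^*$. For $j$ in group $f$, we have $(N^*y)_j=y_j-\sigma\sum_{l\in f}z_ly_l$. Any vector in the kernel of $N^*$ is thus constant on groups. On such vectors, $N^*$ multiplies group $f$ by $1-\sigma S_f>0$. Hence $N^*$ is invertible, and \eqref{eq:NRL} gives
\[
m_j^*=\frac1{1-\sigma S_f},\qquad
R^*_{jk}=\frac{\sigma z_k(S_f-\Omega_{jk})}{1-\sigma S_f}.
\]
Each column of $R^*$ is constant on groups, so dividing once more by $1-\sigma S_f$ gives the stated $L^*$. Equivalently, with group averages $\bar x_f$ as in \eqref{eq:groups} and $X=\sum_fS_f\bar x_f$,
\[
(L^*x)_j=(\chi_f^{-1}-1)(X-\bar x_f).
\]

Given any $h$, let $x$ be the right side of \eqref{eq:formula}. Then $\bar x_f-\hat h=\chi_f(\bar h_f-\hat h)$, including when $S_f=0$. Multiplying by $S_f$ and summing gives $X=\hat h$, by the definition of $\hat h$. Therefore
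\[
(L^*x)_j=(1-\chi_f)(\hat h-\bar h_f)=x_j-h_j.
\]
So $(I-L^*)x=h$. The square matrix $I-L^*$ is onto and hence invertible, and \eqref{eq:formula} is its inverse. Every reference jet is thus regular, and Lemma~\ref{lem:sub} applies. Finally, $G^*$, $D^*$, $m^*$, and $(I-L^*)^{-1}$ are continuous in $z$, which gives the limits when $z\to\bar z$. \qed

\subsection{Proof of Corollary~\ref{cor:signs}}\label{app:corollary}

If $h=\one$, or if one firm owns the nest, then $\bar h_f=\hat h$ for every group with $S_f>0$. All other groups have $\chi_f=1$. In either case \eqref{eq:formula} gives $\Psi^*h=h$ on the nest.

Now let $h$ be a unit cost increase on one product of group $f$. Rival groups have average zero, so $0\le\hat h\le\bar h_f\le1$. The last term in \eqref{eq:formula} is then nonnegative for rivals and lies in $[\chi_f-1,0]$ for group $f$. \qed

\section{Supplementary Results}

Neither item in this appendix is used in the proofs above.

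\subsection{An Example with Gamma Mixing}\label{app:example}

Fix $r>0$ and take two products with $\delta_1=\delta_2=\delta$. Let $G^*$ be the limit in Theorem~\ref{thm:main}(ii), which is the matrix $G$ of the demand system $(H_j)$. Consider its behavior as $\delta\to\infty$.

Near $\bar p=(2,1)$, the probability $\pi_1(ty)$ increases to $(1+e^{t(y_1-y_2)})^{-1}$. Its first two $y$-derivatives converge as well, and they are bounded by a constant times $(1+t^2)\pi_1$. By dominated convergence, $H_1$ tends with two derivatives to a positive multiple of $(y_1-y_2)^{-r}$. Hence $G^*_{11}+1\to1/r$.

At $\bar p=(1,1)$, substitute $t=\delta u$. Both choice probabilities equal $\pi=(2+e^{\delta(u-1)})^{-1}$. This tends to $1/2$ for $u<1$ and to zero for $u>1$, and it is at most $e^{1-u}$ when $\delta\ge1$. Dominated convergence gives
\[
H_1\sim\frac{\delta^r}{2r},\qquad
-\partial_1H_1\sim\partial_2H_1\sim\frac{\delta^{r+1}}{4(r+1)},\qquad
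\partial_1\partial_kH_1=o(\delta^{r+2}),
\]
the last because its integrand contains the factor $\pi(1-2\pi)$. By \eqref{eq:decomp}, $G^*_{11}+1\to-1$ and $G^*_{12}\to1$. For large $\delta$, the own-curvature correction thus has opposite signs on the two rays, and a cross effect survives.

\subsection{The Finite-Series Approximation}\label{app:series}

Suppose the diagonal part $\mathbf A$ of $\Jac$ is invertible. Put $\Gamma=I-\Jac\mathbf A^{-1}$ and $\Psi_K=-\mathbf A^{-1}\sum_{i=0}^K\Gamma^i\Lambda$. If the spectral radius satisfies $\rho(\Gamma)<1$, then $\Jac=(I-\Gamma)\mathbf A$ is invertible, and the geometric series gives
\[
\Psi-\Psi_K=-\mathbf A^{-1}\sum_{i>K}\Gamma^i\Lambda
=-\mathbf A^{-1}\Gamma^{K+1}(I-\Gamma)^{-1}\Lambda\longrightarrow0.
\]
If $\|\Gamma\|\le\nu<1$ in a submultiplicative norm, the remainder has norm at most $\|\mathbf A^{-1}\|\,\|\Lambda\|\,\nu^{K+1}/(1-\nu)$. For a cost direction $h$ and a compatible vector norm, replace $\Lambda$ by $\Lambda h$. This is Koh's Proposition~2, with the same standard proof. It does not require symmetry.

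His observation that the series converges at every interior logit equilibrium also follows from the formulas above. For a product $j$, let $\bar s$ be the total share of its owner. Substituting \eqref{eq:logit} in \eqref{eq:NRL}, as in part (iv), gives
\[
N_{jk}=\alpha(I_{jk}-\Omega_{jk}s_k),\qquad
m_j=\frac1{\alpha(1-\bar s)},\qquad
R_{jk}=\frac{\alpha s_k(\bar s-\Omega_{jk})}{1-\bar s}.
\]
Thus $N-R=\alpha(I-T)$, where $T_{jk}=(1-\Omega_{jk})\bar s s_k/(1-\bar s)\ge0$. The diagonal of $T$ is zero. Equation \eqref{eq:JW}, whose derivation did not use invertibility of $I-L$, then gives $\Jac=\mathbf A(I-T)$ and $\Gamma=\mathbf AT\mathbf A^{-1}$. Row $j$ of $T$ sums to $\bar s(1-s_0-\bar s)/(1-\bar s)<\bar s<1$, so $\rho(\Gamma)<1$.

\end{document}
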